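# Tail asymptotics for the total content of a long Brownian-driven tandem queue with intermediate inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tandem of $n$ fluid queues in which every node has its own Brownian input. The inputs are independent with a common variance, and every node adds the same amount of spare capacity. We determine the logarithmic asymptotics of both tails of the total stationary content as $n\to\infty$. The normalized mean $m_n$ has order $(\log n)^{5/2}$. The content divided by its mean satisfies a large deviation principle with speed $m_n$ and rate function $x-1-\log x$ for $0<x\le1$ and $2(\sqrt x-1)^2$ for $x\ge1$, so there is a third-order transition at the mean. The same function gives tail bounds for every $n$, and remains sharp for moderate deviations and for arbitrarily extreme levels. We also prove a central limit theorem, and find the second term of the logarithmic upper tail at levels $z$ with $m_n\ll z\le n^{2-\varepsilon}$.

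**MSC (2020):** 60K25, 60F10, 60G15.

## 1. Introduction

Reflecting Brownian motion in an orthant was constructed by Harrison and Reiman [12] as a model of open queueing networks, and Harrison and Williams [13] studied its stationary distribution. That distribution is seldom explicit, so much work has gone into its tails. Lieshout and Mandjes [16] treated two Brownian queues in tandem. Miyazawa and Rolski [17] added an input at the second node, and Dai and Miyazawa [6] treated general two-dimensional models. Dai, Dawson and Zhao [5] studied three nodes with intermediate inputs, and closed by asking about more nodes. In these papers the network is fixed and the level grows.

We take the model of [5] and ask a different question: how much fluid does the whole line hold, and how likely is it to hold much more or much less, when the line is long? Long series of queues have been studied since Glynn and Whitt [11], but with all traffic entering at the first node. The transforms of Dębicki, Dieker and Rolski [7] allow any number of nodes, but need nondecreasing intermediate inputs. We know of no earlier limit law or large deviation principle for the total content of the present model.

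We assume that the inputs are independent with variance $\sigma^2$, and that each node adds spare capacity $\mu>0$. Let $Z_n$ be the total stationary content in units of $\sigma^2/\mu$, and let $m_n=\mathbb EZ_n$. If all buffers were pooled at the last node, the content would be exponential with mean $1/2$ for every $n$. In the tandem, $m_n$ has order $(\log n)^{5/2}$. Define
$$
I(x)=\begin{cases}x-1-\log x,&0<x\le1,\\ 2(\sqrt x-1)^2,&x>1,\end{cases}
\qquad
p_n(x)=\begin{cases}\mathbb P(Z_n\le xm_n),&0<x\le1,\\ \mathbb P(Z_n\ge xm_n),&x>1.\end{cases}
\tag{1.1}
$$
Our main result, Theorem 5.1, says that $p_n(x)\le e^{-m_nI(x)}$ for all $n$ and $x$, and that, as $n\to\infty$,
$$
\log p_n(x_n)\sim-m_nI(x_n)\qquad\text{whenever }m_nI(x_n)\to\infty .
$$
Thus the lower tail has the rate function of a gamma law, and the upper tail has that of a compound Poisson law with exponential jumps. The two branches agree to second order at $x=1$, but $I'''(1-)=-2$ and $I'''(1+)=-3/2$. Theorem 6.1 refines the far upper tail.

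The proof writes $Z_n$ as the maximum of a Gaussian process indexed by decreasing sequences. It has three steps.

(i) We bound the moment generating function from both sides. The gap between the bounds is controlled by the overlap of two independent copies of the maximizer.

(ii) We show that the maximizer is asymptotically deterministic, which closes the gap.

(iii) We treat very small and very large levels by separate block constructions.

Several ideas come from elsewhere. The upper bound for positive arguments in (i) is an inequality of Tsirelson [20] and Vitale [21]. The link between overlap and fluctuations is a theme of Chatterjee [3]. The factor $(\log n)^{3/4}$ that appears in (ii) is that of the Leighton–Shor matching theorem [15]. It has recently been analysed through optimal curves in a Brownian potential by Otto, Palmieri and Wagner [18]; see also [4, 8]. We do not claim this exponent as new. We prove the version we need, using ordered maximizers and a scale-by-scale argument in the spirit of [18]. Finally, third-order transitions in large deviations of ground state energies have been found by the replica method for other elastic manifolds [10].

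Section 2 introduces the model. Sections 3 and 4 carry out steps (i) and (ii). Section 5 contains the main theorem, and Section 6 treats the far upper tail.

## 2. Model and Preliminaries

Node $i$ receives the exogenous input $\lambda_iu+\sigma B_i(u)$ by time $u$, where $B_1,B_2,\dots$ are independent standard Brownian motions. It works at rate $c_i$ and feeds node $i+1$. With $c_0=0$ and $Y_0=0$, the buffer contents are
$$
L_i(u)=L_i(0)+\sigma B_i(u)+(\lambda_i+c_{i-1}-c_i)u-Y_{i-1}(u)+Y_i(u),\qquad 1\le i\le n,
$$
where $Y_i$ is the least nondecreasing process, starting from $0$, that keeps $L_i$ nonnegative. Throughout the paper we assume that $\sigma>0$ and
$$
c_i-c_{i-1}-\lambda_i=\mu>0\qquad\text{for all }i. \tag{2.1}
$$
There is then a unique stationary distribution [13]. For a vector $(L_1,\dots,L_n)$ with this distribution, put
$$
Z_n=\frac{\mu}{\sigma^2}(L_1+\dots+L_n),\qquad m_n=\mathbb EZ_n .
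$$
The letters $C$ and $c$ without subscripts denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\asymp$ for equality up to such factors.

Let $\mathcal T=\{t\in\mathbb R^n:t_1\ge\dots\ge t_n\ge0\}$. For $t\in\mathcal T$ and $r>0$, define
$$
\xi(t)=\sum_kB_k(t_k),\qquad |t|=\sum_kt_k,\qquad W(r)=\max_{t\in\mathcal T}\,[\xi(t)-r|t|].
$$

**Lemma 2.1.** *$Z_n$ has the same law as $W(1)$.*

*Proof.* Start from the empty state and put $N_i(u)=\sigma B_i(u)-\mu u$. The one-dimensional reflection formula gives $Y_i(u)=\max_{s\le u}[Y_{i-1}(s)-N_i(s)]$. Iterating it, we get
$$
\sum_iL_i(u)=\sum_iN_i(u)+Y_n(u)=\max_{0\le s_1\le\dots\le s_n\le u}\sum_i[N_i(u)-N_i(s_i)].
$$
Reverse time, put $t_i=u-s_i$, and let $u\to\infty$. The same formula holds for all partial sums, so $L(u)$ converges in law. By the Feller property the limit is stationary. Rescaling time by $\sigma^2/\mu^2$ completes the proof. $\square$

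We identify $Z_n$ with $W(1)$. It lies between $\max_u[B_1(u)-u]$, which is exponential with rate $2$, and a sum of $n$ such variables. In particular, $m_n<\infty$ and
$$
\mathbb P(Z_n\ge z)\ge e^{-2z},\qquad z\ge0. \tag{2.2}
$$

Each fixed maximization problem for $\xi$ below has an almost surely unique maximizer [14, Lemma 2.6]. The set $\mathcal T$ is closed under coordinatewise maximum and minimum, and
$$
\xi(t\vee t')+\xi(t\wedge t')=\xi(t)+\xi(t'). \tag{2.3}
$$
The same identity holds for $|\cdot|$.

Let $H=L^2(\{1,\dots,n\}\times\mathbb R_+)$, and let $1_t\in H$ be the indicator of $\{(k,u):u\le t_k\}$. For $h\in H$, we write $\xi+h$ for the field obtained by adding $\int_0^uh(k,v)\,dv$ to $B_k(u)$. Thus $(\xi+h)(t)=\xi(t)+\langle h,1_t\rangle$. We use five standard facts.

**(G1)** For $S\subset\mathcal T$, $\theta>0$ and a continuous deterministic function $a$,
$$
\log\mathbb E\exp\sup_{t\in S}\Big[\theta\xi(t)-\frac{\theta^2}2|t|+a(t)\Big]\le\mathbb E\sup_{t\in S}\,[\theta\xi(t)+a(t)].
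$$
For $a=0$ this is the Tsirelson–Vitale inequality [20, 21]. In general, use the inequality $\mathbb Ee^{Qf}\le e^{\mathbb Ef}$ for the standard Gaussian measure [1], where $Qf(x)=\inf_y[f(y)+\|x-y\|^2/2]$. If $f(y)=\max_i[\langle y,v_i\rangle+a_i]$, then $Qf(x)\ge\max_i[\langle x,v_i\rangle-\|v_i\|^2/2+a_i]$. This gives (G1) for finite $S$, and monotone convergence gives the rest.

**(G2)** (Harris; see [2].) Nondecreasing functions of independent random variables are nonnegatively correlated. By discretization, this applies to maxima of $\xi$ as functions of the Brownian increments.

**(G3)** Let $h\in H$ and $p>1$. For a functional $F$ and a measurable set $D$, the Cameron–Martin formula and the inequalities of Jensen and Hölder give
$$
\log\mathbb Ee^{F(\xi)}\ge\mathbb EF(\xi+h)-\frac{\|h\|^2}2,\qquad
\log\mathbb P(\xi\in D)\ge p\log\mathbb P(\xi+h\in D)-\frac{p}{p-1}\frac{\|h\|^2}2 .
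$$

**(G4)** (Maurey–Pisier [19, Theorem 2.2].) Let $F_1,\dots,F_d$ be the maxima of $\xi$ over compact sets, attained at $t^1,\dots,t^d$. If $\xi'$ is an independent copy of $\xi$ and $\Phi$ is a squared seminorm, then
$$
\mathbb E\,\Phi\big((F_i-\mathbb EF_i)_i\big)\le\frac{\pi^2}4\,\mathbb E\,\Phi\big((\xi'(t^i))_i\big).
$$
Here $\xi'(t^i)$ is the derivative of $F_i$ in the direction $\xi'$.

**(G5)** (Gaussian concentration; see [2].) If $F$ is a supremum of centred Gaussian variables with variances at most $v$, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(2v)}$.

## 3. Bounds for the Moment Generating Function

In this section $n$ is fixed and $m=m_n$. Let $t(r)$ be the maximizer in $W(r)$, and let $t'(r)$ be an independent copy. Define the mean profile and the overlap by
$$
\rho_r=\mathbb E1_{t(r)}\in H,\qquad q=q_n=\frac{\mathbb E|t(1)\wedge t'(1)|}{m}.
$$
By Brownian scaling, $(W(r),t(r))$ has the law of $(W(1)/r,\,t(1)/r^2)$. The function $W$ is convex, and $W'(r)=-|t(r)|$ for almost every $r$. Hence
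$$
\mathbb EW(r)=\frac mr,\qquad \mathbb E|t(r)|=\frac m{r^2},\qquad \mathbb E\xi(t(r))=\frac{2m}r,\qquad \|\rho_r\|^2=\frac{qm}{r^2}. \tag{3.1}
$$
In particular, $0\le q\le1$. We begin with positive arguments.

**Lemma 3.1.** *For $0<\theta<2$,*
$$
\frac{m\theta}{1-q\theta/2}\le\log\mathbb Ee^{\theta Z_n}\le\frac{m\theta}{1-\theta/2}.
$$

*Proof.* Apply (G1) with $a(t)=-\theta(1-\theta/2)|t|$. This bounds the middle term by $\theta\,\mathbb EW(1-\theta/2)$, which is the upper bound.

For the lower bound, apply (G3) with $h=\theta\rho_r$, and evaluate the shifted field at $t(r)$. By (3.1),
$$
\log\mathbb Ee^{\theta Z_n}\ge\theta\Big(\frac{2m}r-\frac m{r^2}+\frac{\theta qm}{r^2}\Big)-\frac{\theta^2qm}{2r^2}
=m\theta\Big(\frac2r-\frac{1-q\theta/2}{r^2}\Big).
$$
Take $r=1-q\theta/2$. $\square$

For negative arguments, the order structure of $\mathcal T$ leads to a different function.

**Lemma 3.2.** *For $s>0$,*
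$$
-m\log(1+s)-\frac{(1-q)ms^2}{1+s}\le\log\mathbb Ee^{-sZ_n}\le-m\log(1+s).
$$

*Proof.* We first prove the upper bound. Restrict the times to a finite dyadic grid, and let $F(r)$ be the resulting version of $W(r)$. Then $F=F(1)$ is a function of finitely many independent Brownian increments $x_i$. Both $F$ and $\sum_ix_i-F$ are nondecreasing in each $x_i$.

Let $\mathbb P_s$ be the probability measure with density proportional to $e^{-s\sum_ix_i}$. It is the product measure under which every $B_k$ has drift $-s$. By (G2),
$$
-\frac d{ds}\log\mathbb Ee^{-sF}
=\frac{\mathbb E_s\big[Fe^{s(\sum_ix_i-F)}\big]}{\mathbb E_s\big[e^{s(\sum_ix_i-F)}\big]}
\ge\mathbb E_sF=\mathbb EF(1+s).
$$
Integrate in $s$, and let the grid increase to a dense subset of $\mathbb R_+$. By (3.1), we obtain $-\log\mathbb Ee^{-sZ_n}\ge\int_0^sm(1+u)^{-1}du$.

We turn to the lower bound. Almost surely, $t(r)$ is unique for almost every $r$. Fix such a realization and any $t\in\mathcal T$. Put
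$$
V(r)=\max\{\xi(u)-r|u|:u\in\mathcal T,\ u\le t\},
$$
and let $u$ attain this maximum. The point $u\wedge t(r)$ is admissible for $V(r)$, so it is no better than $u$. By (2.3), $u\vee t(r)$ is at least as good as $t(r)$. Hence $u\le t(r)$ whenever $t(r)$ is unique, and so $-V'(r)\le|t\wedge t(r)|$ for almost every $r$. Since $V\le W$,
$$
\xi(t)-|t|\le V(1)\le W(1+s)+\int_1^{1+s}\langle1_t,1_{t(r)}\rangle\,dr .
$$

Take $h=\int_1^{1+s}\rho_r\,dr$. Pointwise we have $1_t(1_{t(r)}-\rho_r)\le1_{t(r)}(1-\rho_r)$. Therefore
$$
\sup_t\,[(\xi-h)(t)-|t|]\le W(1+s)+\int_1^{1+s}\big(|t(r)|-\langle1_{t(r)},\rho_r\rangle\big)\,dr .
$$
By (3.1), the right side has mean $[m+(1-q)ms]/(1+s)$. Also $\langle\rho_{r'},\rho_r\rangle\le m/r^2$, so
$$
\frac{\|h\|^2}2\le\int_1^{1+s}(r-1)\frac m{r^2}\,dr=m\log(1+s)-\frac{ms}{1+s}.
$$
The lower bound now follows from (G3) with the shift $-h$. $\square$

## 4. Blocks of Nodes and the Maximizer

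Our next aim is to prove that $q_n\to1$. We first study the gain from a group of consecutive nodes.

### 4.1. A Single Block

For $b\ge1$ and $0\le x\le y$, let
$$
\Gamma_b(x,y)=\max\Big\{\sum_{k\le b}B_k(u_k):y\ge u_1\ge\dots\ge u_b\ge x\Big\}.
$$
By scaling, $\mathbb E\Gamma_b(x,y)=\kappa_b\sqrt{b(y-x)}$ for some number $\kappa_b$. Here $\kappa_1=\sqrt{2/\pi}$, and $\kappa_b\sqrt b$ is nondecreasing.

Split $a+b$ nodes into the first $a$ and the last $b$, and reverse both time and order in the first group. This gives
$$
\Gamma_{a+b}(0,T)=\sum_{k\le a}B_k(T)+\max_{0\le y\le T}\big[\Gamma'_a(0,T-y)+\Gamma''_b(0,y)\big], \tag{4.1}
$$
where $\Gamma'$ and $\Gamma''$ are independent copies of $\Gamma$. If $u$ is the maximizer on the left, then both $y=u_a$ and $y=u_{a+1}$ attain the maximum on the right. Choosing $y=Tb/(a+b)$ yields
$$
(a+b)\kappa_{a+b}\ge a\kappa_a+b\kappa_b. \tag{4.2}
$$
In particular, $\kappa_b\ge\kappa_1$.

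Let $u(y)$ be the maximizer for $\Gamma_b(0,y)$, and put $D_b(y)=\Gamma_b(0,y)-\kappa_b\sqrt{by}$.

**Lemma 4.1.** *We have $\mathbb E|u(y)|=by/2$. For $y_0\le y_1$, we have $u(y_0)\le u(y_1)$ almost surely, and*
$$
\mathbb E\sup_{y_0\le y\le y_1}|D_b(y)-D_b(y_0)|^2\le Cb(y_1-y_0).
$$

*Proof.* The symmetry $u_k\mapsto y-u_{b+1-k}$ gives the mean. The ordering follows from (2.3) and uniqueness. Consequently, given $\xi$, the variables $\xi'(u(y))$ have independent centred increments along any finite subset of $[y_0,y_1]$. Their total variance is at most $|u(y_1)|-|u(y_0)|$. Apply (G4) and Doob's inequality, and let the subset become dense. $\square$

We record a consequence of bounds of this type. Suppose that $X$ is a process on an interval containing $0$, with $\mathbb E\sup_{|v|\le x}X(v)^2\le Cx$ for all $x$. Let $\kappa>0$ and $\omega=\kappa^{-2/3}$. Then
$$
\mathbb E\sup_v\,[X(v)-c\kappa v^2]\le C\sqrt\omega,\qquad
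\mathbb P\big(X(v)\ge c\kappa v^2\text{ for some }|v|\ge x\big)\le C(\omega/x)^3. \tag{4.3}
$$
For the first bound, the range $|v|\le\omega$ contributes at most $C\sqrt\omega$. The range $2^i\omega\le|v|\le2^{i+1}\omega$ contributes at most $C2^{-i}\sqrt\omega$, because $(y-a)_+\le y^2/(4a)$. For the second bound, sum Chebyshev's inequality over the ranges $2^ix\le|v|\le2^{i+1}x$.

**Lemma 4.2.** *We have $\kappa_b\asymp(\log2b)^{3/4}$, and $|\kappa_a-\kappa_b|\le C$ for $b\le a\le2b$.*

*Proof.* Put $\omega=\kappa_b^{-2/3}$.

*Step 1: an upper bound.* Taking $a=b$ and $T=2$ in (4.1), we get
$$
2(\kappa_{2b}-\kappa_b)=\mathbb E\max_{|v|\le1}\Big[X(v)-\kappa_b\big(2-\sqrt{1+v}-\sqrt{1-v}\big)\Big], \tag{4.4}
$$
where
$$
\sqrt b\,X(v)=D_b(1+v)-D_b(1)+D'_b(1-v)-D'_b(1)
$$
and $D'_b$ is an independent copy of $D_b$. The factor multiplying $\kappa_b$ in (4.4) lies between $v^2/4$ and $v^2$. By (4.2), (4.3) and Lemma 4.1,
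$$
0\le\kappa_{2b}-\kappa_b\le C\kappa_b^{-1/3}\le C. \tag{4.5}
$$

*Step 2: regularity.* Let $2^i\le a<2^{i+1}$. By (4.5), $\kappa_{2^l}\ge\kappa_{2^i}-C(i-l)$ for $l\le i$. Applying (4.2) to the binary expansion of $a$ gives $\kappa_a\ge\kappa_{2^i}-C$. The same lower bound then holds for $a'=2^{i+2}-a$. Hence
$$
a\kappa_a\le2^{i+2}\kappa_{2^{i+2}}-a'\kappa_{a'}\le a\kappa_{2^i}+C2^i.
$$
Together with (4.5), this proves the second assertion.

*Step 3: localization.* Let $1\le a<b$, and split $b$ nodes into $a$ and $b-a$ in (4.1), with $T=1$. The mean of the expression in brackets can be written as
$$
A\big(\sqrt{(1-y^*)(1-y)}+\sqrt{y^*y}\big),\qquad A^2=a\kappa_a^2+(b-a)\kappa_{b-a}^2,
$$
for a deterministic $y^*\in[0,1]$. It equals $A$ at $y^*$, and it is at most $A(1-(y-y^*)^2/2)$ everywhere. One of $a$ and $b-a$ is at least $b/2$, so Step 2 gives $A\ge c\kappa_b\sqrt b$. By Lemma 4.1 and (4.3), there are therefore deterministic numbers $y_k$ such that
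$$
\mathbb P(|u_k(1)-y_k|\ge x)\le C(\omega/x)^3,\qquad1\le k\le b. \tag{4.6}
$$
This is trivial for $b=1$. Since $u(1+v)$ has the law of $(1+v)u(1)$, the bound also holds for $u_k(1+v)$ when $0\le v\le\omega$.

*Step 4: a lower bound.* Let $v=\epsilon\omega$, where $\epsilon$ is a small absolute constant, and let $F=D_b(1+v)-D_b(1)$. Let $\zeta$ be the sum over $k\le b$ of the increments of $B_k$ on $[y_k-K\omega,y_k+K\omega]\cap\mathbb R_+$. It is Gaussian with variance at most $2K\omega b$.

By Gaussian integration by parts, $\mathbb E[F\zeta]$ is the expected total length of the parts of $[u_k(1),u_k(1+v)]$ that lie in these intervals. Lemma 4.1 and (4.6) give
$$
\mathbb E[F\zeta]\ge\frac{\epsilon\omega b}2-\frac{C\omega b}{K^2}\ge\frac{\epsilon\omega b}4,
$$
if $K$ is a large enough multiple of $\epsilon^{-1/2}$. By Hölder's inequality and Lemma 4.1,
$$
\mathbb E[F\zeta]\le\|F\|_1^{2/3}\|F\|_2^{1/3}\|\zeta\|_6
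\le C\|F\|_1^{2/3}(\epsilon\omega b)^{1/6}(\epsilon^{-1/2}\omega b)^{1/2}.
$$
Hence $\mathbb E|F|\ge c\epsilon^{13/8}\sqrt{\omega b}$. By Jensen's inequality, $\mathbb EX(v)_+=\mathbb E|X(v)|/2\ge\mathbb E|F|/(2\sqrt b)$. Using only the points $0$ and $v$ in (4.4), we obtain
$$
2(\kappa_{2b}-\kappa_b)\ge(c\epsilon^{13/8}-\epsilon^2)\sqrt\omega .
$$
For small $\epsilon$, this and (4.5) show that $\kappa_{2b}^{4/3}-\kappa_b^{4/3}\asymp1$. Sum over powers of $2$ and use Step 2. $\square$

We also need control that is uniform in the endpoints. Define
$$
R_b(T)=\sup_{0\le x\le y\le T}\big[\Gamma_b(x,y)-\kappa_b\sqrt{b(y-x)}\big]\ge0 .
$$

**Lemma 4.3.** *For $\delta>0$ and $s\ge2$:*

(i) $\mathbb E\sup_{T\ge0}[R_b(T)-\delta bT]\le C\kappa_b/\delta$.

(ii) *With probability at least $s^{-C\kappa_b}$,*
$$
R_b(T)\le C\sqrt{\kappa_bbT}+\frac{bT}8+\frac{C\kappa_b}s\qquad\text{for all }T\ge0.
$$

*Proof.* For $T=1$, round $x$ down and $y$ up to multiples of $1/\lceil\kappa_b^2\rceil$. This can only increase $\Gamma_b$, and it changes the mean by at most $\sqrt{2b}$. By (G5) and a union bound, $\|R_b(1)\|_4\le C\sqrt{b\log(2+\kappa_b)}$. Scaling then gives
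$$
\mathbb ER_b(T)^4\le C(\kappa_bbT)^2. \tag{4.7}
$$

For (i), put $T_0=\kappa_b/(\delta^2b)$. The range $T\le T_0$ contributes at most $C\kappa_b/\delta$. By (4.7) and the inequality $(y-a)_+\le y^4/a^3$, the range $[2^iT_0,2^{i+1}T_0]$ contributes at most $C2^{-i}\kappa_b/\delta$.

For (ii), consider the events
$$
R_b(2^i/b)\le K\sqrt{\kappa_b2^{i-1}}+2^{i-4},\qquad i\ge-\lceil2\log_2s\rceil .
$$
Since $R_b$ is nondecreasing in $T$, together they imply the stated inequality. For a large constant $K$, (4.7) shows that the $i$th event fails with probability at most $\min(1/2,C\kappa_b^24^{-i})$. All these events are decreasing in the Brownian increments. By (G2), their intersection has probability at least
$$
\exp\big(-C\log s-C\log(2+\kappa_b)\big)\ge s^{-C\kappa_b}.\qquad\square
$$

### 4.2. Mean and Overlap

Given $0<\delta<1/4$, we divide the nodes into blocks. Put $k_0=0$, $b_0=k_1=1$, and
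$$
b_j=\lceil\delta k_j\rceil,\qquad k_{j+1}=k_j+b_j,\qquad g_j=\kappa_{b_j}\sqrt{b_j}\qquad(j\ge1).
$$
Block $j$ consists of the nodes $k_j<k\le k_{j+1}$. Define $J$ by $k_J\le n<k_{J+1}$.

Extend each $t\in\mathcal T$ by zeros, and put $\tau_j=t_{k_j}$ for $j\ge1$. Also put $\tau_0=\tau_1$ and $\Delta_j=\tau_j-\tau_{j+1}$. Then $\tau_{J+1}=0$, and the coordinates in block $j$ lie in $[\tau_{j+1},\tau_j]$. Sums over $j$ run from $1$ to $J$ unless stated otherwise. Since $k_{j+1}\le2k_j$ for $j\ge1$,
$$
\sum_jk_j\Delta_j\le|t|\le\sum_{j=0}^Jb_j\tau_j=\sum_jk_{j+1}\Delta_j\le2|t|. \tag{4.8}
$$
Let $R^{(j)}$ be the process $R_{b_j}$ built from the Brownian motions of block $j$. These processes are independent, and
$$
\xi(t)\le\sum_jg_j\sqrt{\Delta_j}+\sum_{j=0}^JR^{(j)}(\tau_j). \tag{4.9}
$$

Define
$$
M_n=\sum_{k\le n}\frac{\kappa_k^2}{4k},\qquad S=\sum_j\frac{g_j^2}{4k_j}.
$$
By Lemma 4.2, $M_n\asymp(\log n)^{5/2}$ for $n\ge2$. The same lemma shows that, for fixed $\delta$, we have $\kappa_k/\kappa_{b_j}\to1$ uniformly over $k$ in block $j$ as $j\to\infty$. Hence, for fixed $\delta$ and $n\to\infty$,
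$$
|S-M_n|\le(C\delta+o(1))M_n,\qquad\sum_{j=0}^J\kappa_{b_j}=o(M_n). \tag{4.10}
$$

**Lemma 4.4.** *As $n\to\infty$, we have $m_n\sim M_n\asymp(\log n)^{5/2}$ and $q_n\to1$.*

*Proof.* Fix $\delta$ and put $\bar\Delta_j=g_j^2/(4k_j^2)$. Then $\sum_jk_j\bar\Delta_j=S$. Since $b_j/k_j\to\delta$,
$$
\sum_jb_j\bar\Delta_j\le(C\delta+o(1))M_n. \tag{4.11}
$$
Let $\bar\tau_j=\sum_{j\le i<J}\bar\Delta_i$. Choose $t_1=\bar\tau_1$, optimize each block $1\le j<J$ within $[\bar\tau_{j+1},\bar\tau_j]$, and set the other coordinates to zero. The omitted term $j=J$ of $S$ is $o(M_n)$, so
$$
m_n\ge\sum_{1\le j<J}\big[g_j\bar\Delta_j^{1/2}-k_{j+1}\bar\Delta_j\big]\ge(1-C\delta-o(1))M_n. \tag{4.12}
$$

Now take $t=t(1)$, and let $\mathcal E=\sum_{j=0}^J\sup_T[R^{(j)}(T)-\delta b_jT]$. By Lemma 4.3(i) and (4.10), $\mathbb E\mathcal E=o(M_n)$. Using (4.8) and (4.9) and completing the square, we get
$$
Z_n\le S-\sum_jk_j\big(\Delta_j^{1/2}-\bar\Delta_j^{1/2}\big)^2+2\delta|t|+\mathcal E .
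$$
Since $\mathbb E|t|=m_n$, it follows that
$$
(1-2\delta)m_n+\mathbb E\sum_jk_j\big(\Delta_j^{1/2}-\bar\Delta_j^{1/2}\big)^2\le(1+C\delta+o(1))M_n. \tag{4.13}
$$
As $\delta$ is arbitrary, (4.12) and (4.13) prove that $m_n\sim M_n$. They also show that the expectation in (4.13) is at most $(C\delta+o(1))M_n$. By the Cauchy–Schwarz inequality and (4.8),
$$
\mathbb E\sum_jk_j|\Delta_j-\bar\Delta_j|\le(C\sqrt\delta+o(1))M_n. \tag{4.14}
$$

Let primes refer to an independent copy of $t$. For $k$ in block $j$, we have $(t_k-t'_k)_+\le|\tau_j-\tau'_j|+\Delta'_j$. Therefore
$$
(1-q_n)m_n=\mathbb E\sum_k(t_k-t'_k)_+\le\mathbb E\sum_jk_{j+1}|\Delta_j-\Delta'_j|+\mathbb E\sum_jb_j\Delta'_j .
$$
By (4.11), (4.14) and $b_j\le k_j$, the right side is at most $(C\sqrt\delta+o(1))M_n$. Let $n\to\infty$ and then $\delta\to0$. $\square$

## 5. Tail Asymptotics for the Total Content

The error term in Lemma 3.2 grows linearly in $s$, while the main term grows logarithmically. Very small levels therefore need their own lower bound.

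**Lemma 5.1.** *For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $s\ge2$,*
$$
\log\mathbb P(Z_n\le5m_n/s)\ge-(1+\varepsilon)m_n\log s .
$$

*Proof.* Use the blocks of Section 4.2 with a small fixed $\delta$. All $o(\cdot)$ terms below are uniform in $s$. Let $G$ be the event that the inequality in Lemma 4.3(ii) holds in every block $0\le j\le J$. By independence and (4.10),
$$
\log\mathbb P(G)\ge-o(m_n)\log s. \tag{5.1}
$$

For any $t\in\mathcal T$,
$$
\sqrt{\Delta_j}\le\Big(2\sqrt{\tau_j}\,\big(\sqrt{\tau_j}-\sqrt{\tau_{j+1}}\big)\Big)^{1/2}
\le\frac{\sqrt\delta}2\sqrt{\tau_j}+\frac{\sqrt{\tau_j}-\sqrt{\tau_{j+1}}}{\sqrt\delta}.
$$
Insert this in (4.9), sum by parts, and use (4.8) and (4.10). On $G$ we obtain, for all $t$,
$$
\xi(t)\le\sum_ja_j\sqrt{\tau_j}+\frac{|t|}4+\frac{o(m_n)}s,\qquad
a_j=\frac{\sqrt\delta}2g_j+\frac{g_j-g_{j-1}}{\sqrt\delta}+C\sqrt{\kappa_{b_j}b_j}. \tag{5.2}
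$$
Here $g_0=0$, and the square-root term from block $0$ has been absorbed into $a_1$. All $a_j$ are positive.

As $j\to\infty$, Lemma 4.2 gives $g_{j-1}/g_j\to(1+\delta)^{-1/2}\ge1-\delta/2$ and $\sqrt{\kappa_{b_j}b_j}=o(g_j)$. Thus $a_j\le(1+o(1))\sqrt\delta\,g_j$. Moreover, $b_{j-1}/k_j\to\delta/(1+\delta)$.

For $k$ in block $j-1$, where $1\le j\le J$, put $v_k=(a_j/b_{j-1})^2$. Put $v_k=0$ for $k>k_J$. Since $t_k\ge\tau_j$ in block $j-1$, and by (4.10),
$$
\sum_ja_j\sqrt{\tau_j}\le\sum_k\sqrt{v_kt_k},\qquad
\sum_kv_k=\sum_j\frac{a_j^2}{b_{j-1}}\le(4+C\delta+o(1))m_n. \tag{5.3}
$$

Define $h(k,u)=\frac12\sqrt{v_k/u}$ for $v_k/s^2<u<v_k$, and $h(k,u)=0$ otherwise. The derivative of $\sqrt{v_ku}$ is at most $1/2$ for $u\ge v_k$. Hence
$$
\sum_k\sqrt{v_kt_k}\le\frac1s\sum_kv_k+\langle h,1_t\rangle+\frac{|t|}2 .
$$
By (5.2) and (5.3), if $\delta$ is small and $n$ is large, then $\sup_t[(\xi-h)(t)-|t|]\le5m_n/s$ on $G$. The cost of the shift is
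$$
\frac{\|h\|^2}2=\frac{\log s}4\sum_kv_k\le(1+C\delta+o(1))m_n\log s .
$$
Apply the second inequality of (G3) with the shift $-h$ and $p=1/\delta$, and use (5.1). Since $\delta$ can be taken arbitrarily small, the lemma follows. $\square$

We can now state the main result. Recall $I$ and $p_n$ from (1.1).

**Theorem 5.1.** *Consider the tandem of Section 2, with independent inputs of common variance and with (2.1). Then $m_n\asymp(\log n)^{5/2}$ for $n\ge2$, and the following hold.*

(i) *For every $n\ge1$ and $x>0$, we have $p_n(x)\le e^{-m_nI(x)}$.*

(ii) *$Z_n/m_n$ satisfies a large deviation principle with speed $m_n$ and good rate function $I$, where $I(x)=\infty$ for $x\le0$.*

(iii) *For every sequence $x_n>0$ with $m_nI(x_n)\to\infty$,*
$$
\log p_n(x_n)\sim-m_nI(x_n).
$$

(iv) *$\operatorname{Var}Z_n\sim m_n$, and $(Z_n-m_n)/\sqrt{m_n}$ converges in law to a standard normal variable.*

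*Proof.* The order of $m_n$ was found in Lemma 4.4. Define
$$
\Lambda(\theta)=\begin{cases}-\log(1-\theta),&\theta\le0,\\ 2\theta/(2-\theta),&0\le\theta<2,\\ \infty,&\theta\ge2.\end{cases}
$$
Its Legendre transform is $I$. The optimal argument is $\theta=1-1/x$ for $0<x\le1$, and $\theta=2-2/\sqrt x$ for $x\ge1$. Lemmas 3.1 and 3.2 give $\log\mathbb Ee^{\theta Z_n}\le m_n\Lambda(\theta)$, so (i) is Chernoff's bound.

Since $q_n\to1$, the same lemmas and (2.2) give $m_n^{-1}\log\mathbb Ee^{\theta Z_n}\to\Lambda(\theta)$ for every real $\theta$. The function $\Lambda$ is lower semicontinuous, differentiable on $(-\infty,2)$, and steep at $2$. The Gärtner–Ellis theorem [9, Theorem 2.3.6] proves (ii).

Expanding the bounds of Lemmas 3.1 and 3.2 at zero, we find that $q_nm_n\le\operatorname{Var}Z_n\le m_n$. We also find that, for every sequence $\theta_n\to0$,
$$
\log\mathbb Ee^{\theta_n(Z_n-m_n)}=(1+o(1))\frac{m_n\theta_n^2}2. \tag{5.4}
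$$
Taking $\theta_n=u/\sqrt{m_n}$ for fixed real $u$ proves (iv).

For (iii), the upper bound is (i). For the lower bound, we may pass to a subsequence on which $x_n\to x\in[0,\infty]$.

*Case 1: $0<x<\infty$ and $x\ne1$.* The claim follows from (ii) and the continuity of $I$.

*Case 2: $x=1$.* Put $d_n=|x_n-1|$, so that $m_nI(x_n)\sim m_nd_n^2/2$. Apply (5.4) with $\theta_n=ud_n$. By the Gärtner–Ellis theorem, $(Z_n-m_n)/(m_nd_n)$ satisfies a large deviation principle with speed $m_nd_n^2$ and rate function $y^2/2$. The claim follows.

*Case 3: $x=\infty$.* Here $I(x_n)\sim2x_n$, and (2.2) gives the lower bound.

*Case 4: $x=0$.* Here $I(x_n)\sim\log(1/x_n)$, and we apply Lemma 5.1 with $s=5/x_n$. $\square$

Part (i) and Lemma 5.1 also describe the probability that a given long line is almost empty.

**Corollary 5.1.** *Under the same assumptions, for every $\varepsilon>0$ and every sufficiently large $n$,*
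$$
m_n\le\liminf_{z\downarrow0}\frac{\log\mathbb P(Z_n\le z)}{\log z}
\le\limsup_{z\downarrow0}\frac{\log\mathbb P(Z_n\le z)}{\log z}\le(1+\varepsilon)m_n .
$$

## 6. Second-Order Behaviour of the Far Upper Tail

For $z\ge m_n$, Theorem 5.1(i) reads
$$
\log\mathbb P(Z_n\ge z)\le-2z+4\sqrt{zm_n}-2m_n .
$$
When $z\gg m_n$, part (iii) confirms only the first term. We now show that the true second term involves the mean content of a shorter line, with about $n/\sqrt z$ nodes.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, fix $\varepsilon>0$. Let $z=z_n$ satisfy $z/m_n\to\infty$ and $z\le n^{2-\varepsilon}$, and put $N=\lceil n/\sqrt z\rceil$. Then, as $n\to\infty$,*
$$
\log\mathbb P(Z_n\ge z)=-2z+(4+o(1))\sqrt{z\,m_N}.
$$

*Proof.* In this proof, constants may depend on $\varepsilon$. Since $n^{\varepsilon/2}\le N\le n$, we have $m_N\asymp(\log n)^{5/2}$. Put
$$
\eta=\sqrt{m_N/z},\qquad A=\eta z=\frac{m_N}\eta=\sqrt{zm_N},\qquad\delta=\frac\eta{\sqrt{\log n}}.
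$$
Then $\eta\to0$. Use the blocks of Section 4.2 with this $\delta$. They satisfy
$$
\delta J\le\sum_j\frac{b_j}{k_j}\le C\log n. \tag{6.1}
$$

*Step 1: the value of $S$.* Call $j$ *regular* if $\delta k_j\ge\log n$ and $j<J$. Let $S'$ be the part of $S$ that comes from regular indices. By Lemma 4.2 and (6.1),
$$
S-S'\le C\log n\,(\log\log n)^{3/2}+C(\log n)^{3/2}=o(m_N).
$$
For regular $j$, we have $\log n\le b_j\le2\delta k_j$. By Lemma 4.2, uniformly in such $j$,
$$
\frac{g_j^2}{k_j}\sim\int_{\delta k_j}^{\delta k_{j+1}}\kappa_{\lceil y\rceil}^2\,\frac{dy}y .
$$
These ranges of integration fill an interval whose endpoints are of order $\log n$ and $\delta n\asymp N(\log n)^{3/4}$. Replacing this interval by $[1,N]$ changes the integral by $O((\log n)^{3/2}\log\log n)$. By Lemma 4.4,
$$
S\sim S'\sim M_N\sim m_N. \tag{6.2}
$$

*Step 2: the lower bound.* Put $d_j=(z/S')\,g_j^2/(4k_j^2)$ for regular $j$, and $d_j=0$ otherwise. Let $y_j=\sum_{i\ge j}d_i$. Define $t^0\in\mathcal T$ by $t^0_k=y_{j+1}$ for $k$ in block $j$, $0\le j\le J$. Then
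$$
|t^0|=\sum_jk_jd_j=z,\qquad
\sum_jg_j\sqrt{d_j}=2\sqrt{zS'}\sim2A,\qquad
\sum_jb_jd_j\le2\delta z=o(A).
$$
Let $U$ be the gain in $\xi$, relative to $\xi(t^0)$, obtained by optimizing each regular block $j$ within $[y_{j+1},y_j]$. It depends only on Brownian increments after the times $t^0_k$, so it is independent of $\xi(t^0)$. Moreover,
$$
Z_n\ge\xi(t^0)-z+U-\sum_jb_jd_j .
$$
The mean of $U$ is $\sum_jg_j\sqrt{d_j}$. By (G5) with $v=\sum_jb_jd_j$, we have $U\ge(2-o(1))A$ with probability at least $1/2$. Since $\xi(t^0)$ is centred Gaussian with variance $z$,
$$
\log\mathbb P(Z_n\ge z)\ge-\frac{\big(2z-(2-o(1))A\big)^2}{2z}-C\log z=-2z+(4-o(1))A .
$$

*Step 3: the upper bound.* Partition $\mathcal T$ into cells according to the values $\hat\tau_j=\lceil b_j\tau_j\rceil/b_j$, $1\le j\le J$. Put $\hat\tau_{J+1}=0$ and
$$
\ell_j=\hat\tau_j-\hat\tau_{j+1}+\frac1{b_{j+1}}\ge\Delta_j\ge0 .
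$$
On a cell, the coordinates of block $j\ge1$ lie in a fixed interval of length at most $\ell_j$, and $t_1$ lies in a fixed interval of length at most $1$. Hence
$$
\mathbb E\sup_{\rm cell}\xi\le\kappa_1+\sum_jg_j\sqrt{\ell_j}.
$$
Since $b_{j-1}\le b_j$ and $k_j\le b_{j+1}/\delta$, every $t$ in the cell also satisfies
$$
\sum_jk_j\ell_j=\sum_jb_{j-1}\hat\tau_j+\sum_j\frac{k_j}{b_{j+1}}\le|t|+\frac{2J}\delta .
$$
Take $\theta=2(1-\eta)$, so that $\theta=\theta^2/2+\theta\eta$. By (G1),
$$
\log\mathbb E\exp\Big(\theta\sup_{\rm cell}\,[\xi(t)-|t|]\Big)
\le C+\frac{4\eta J}\delta+\theta\sum_j\big(g_j\sqrt{\ell_j}-\eta k_j\ell_j\big). \tag{6.3}
$$

We sum the exponential of (6.3) over all cells, first over $\hat\tau_1$, then over $\hat\tau_2$, and so on. Given $\hat\tau_{j+1}$, the number $\ell_j$ lies in a nonnegative arithmetic progression with step $1/b_j$. With $\beta=1/\log n$, we have
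$$
g_j\sqrt\ell-\eta k_j\ell\le\frac{g_j^2}{4(1-\beta)\eta k_j}-\beta\eta k_j\ell .
$$
Over any such progression,
$$
\sum_\ell e^{-\theta\beta\eta k_j\ell}\le\frac1{1-e^{-\theta\beta\eta k_j/b_j}}\le\exp\Big(\frac{b_j}{\theta\beta\eta k_j}\Big).
$$
By (6.1) and (6.2), we conclude that
$$
\log\mathbb Ee^{\theta Z_n}\le\frac{2S}{(1-\beta)\eta}+\frac{C(\log n)^2}\eta=(2+o(1))A .
$$
Since $\theta z=2z-2A$, Markov's inequality completes the proof. $\square$

**Remark 6.1.** If $z=n^{o(1)}$, then $m_N\sim m_n$, and the second term in Theorem 5.1(i) is sharp. If $z=n^\alpha$ with $0<\alpha<2$, then $M_n-M_N$ has the same order as $M_n$, and that term is too large by a constant factor.

## 7. Concluding Remarks

We close with the origin of the two branches of $I$, and with the limits of the results.

1. The two tails are produced by different changes of the input. In Lemma 3.1, the asymptotically optimal shift is a multiple of a single profile $\rho_r$. In Lemma 3.2, it is the mixture $\int_1^{1+s}\rho_r\,dr$. Intuitively, one favourable vector $t$ is enough to make the content large, whereas a small content requires all competing vectors to be suppressed at once.

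2. The theorems are normalized by the mean $m_n$. We have found its order and shown that $m_n\sim\sum_{k\le n}\kappa_k^2/(4k)$, but we have not identified a leading constant.

3. Our tail asymptotics are logarithmic. We do not obtain multiplicative prefactors, and Theorem 6.1 does not cover levels of order $n^2$ or larger.

4. We have used independence of the inputs, their common variance, and (2.1). Correlated inputs and unequal nodes are not treated here.
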